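# A GENERIC QUEUE DISCIPLINE FOR SHORTEST-DISTANCE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Mohri's single-source shortest-distance algorithm is generic in the semiring, but its efficient queue disciplines are designed one semiring at a time. We show that the discipline can be generic too. We give one rule, using only semiring operations and equality tests, that applies to all commutative $k$-closed semirings and all bounded semirings. It extracts each vertex at most as many times as an invariant of its shortest distance, which we call the settling number. This number is at most 1 in the tropical semiring, at most $k$ in the $k$-tropical semiring, and at most the number of Pareto points, vertices or generators in semirings of Pareto sets, polyhedra or ideals of a Noetherian local ring. When the settling numbers of the semiring are at most $\lambda$, the algorithm uses $O(\lambda n^2)$ operations on a graph with $n$ vertices and $m$ edges. If the semiring is also bounded, a randomized variant uses $O(\lambda^2 n\sqrt m\log^2 n)$ expected operations, against $O(nm)$ for Bellman-Ford. We show that the bound of $\lambda$ extractions per vertex is optimal in the worst case, and that the worst discipline over bounded semirings makes exactly $2^{n-1}$ extractions.

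*Keywords:* Semirings, shortest-paths algorithms, queue disciplines, Dijkstra's algorithm

## Introduction

The shortest distance to a vertex of a graph weighted over a semiring is the $\oplus$-sum of the weights of the paths that reach it from the source. Mohri [9] gave an algorithm that computes these distances over any commutative $k$-closed semiring, in whatever order vertices are extracted from its queue. Its cost is governed by the number $N(q)$ of extractions of each vertex $q$. The shortest-first order gives $N(q)\le 1$ in the tropical semiring, the $k$-tropical semiring receives an order of its own, and in general the choice is left to the user.

This leaves one part of the algorithm tied to the algebra. We ask whether it has to be. *Is there a single queue discipline that behaves like Dijkstra's algorithm without knowing which semiring it is running on?*

Comparing tentative distances does not answer the question. They may be incomparable, and a good value may owe its quality to a component that has already been propagated. Our discipline instead tests whether the *change* in a value since its last extraction is still visible after a threshold has been added to it. We attach to each element $a$ a *settling number* $\lambda(a)$, write $\lambda$ for its supremum over the semiring, and prove the following.

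1. Over a commutative $k$-closed semiring or a bounded semiring, a four-line selection rule gives $N(q)\le\lambda(\delta(q))$, where $\delta(q)$ is the shortest distance to $q$. The algorithm then uses $O(\lambda n^2)$ operations (Theorem 1).
2. Over a bounded semiring, a randomized discipline uses $O(\lambda^2n\sqrt m\log^2 n)$ expected operations (Theorem 2). For fixed $\lambda$, this improves polynomially on Bellman-Ford at every density. Neither discipline needs to know $\lambda$.
3. For each value of $\lambda$, there are a semiring and graphs on which every discipline makes $(\lambda-o(1))n$ extractions (Proposition 4). Over bounded semirings no discipline makes more than $2^{n-1}$, and this is attained (Theorem 3).

The best general bound known for iterative evaluation is due to Frisk et al. [5]. It is $O((k+1)nm)$ operations over commutative $k$-closed semirings, and they show it to be optimal for relaxation algorithms over that class. Faster methods rely on additional structure. Dijkstra's algorithm [3] extends to totally ordered bounded semirings [6, 15], and the abstract version of Sanada et al. [12] also assumes a total order. Zhao et al. [15] obtain $O(hm)$ operations when strictly increasing chains have length at most $h$. Ramusat, Maniu and Senellart [11] handle distributive lattices by running Dijkstra's algorithm once for each chain of a given decomposition. Multicriteria algorithms [8, 14] keep explicit sets of labels and process them one at a time.

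These specialized methods remain faster on sparse graphs where they apply. Our disciplines need no order, decomposition or representation of the weights. They also apply to semirings with $\lambda\le2$ that have infinite chains and embed in no finite product of totally ordered ones. To our knowledge, no generic bound below $O(nm)$ was known for such semirings.

Section 1 defines thresholds and settling numbers, and Section 2 establishes the invariants of the generic algorithm. Section 3 presents the discipline and Section 4 its variant for sparse graphs. Section 5 bounds the settling numbers of specific semirings. Section 6 examines the best and worst possible disciplines.

## 1. Algebraic Preliminaries

Let $(\mathbb K,\oplus,\otimes,\bar0,\bar1)$ be a semiring with $\bar0\ne\bar1$. We write $ab$ for $a\otimes b$ and $j\cdot a$ for the sum of $j$ copies of $a$. The semiring is *$k$-closed* if $\bigoplus_{j=0}^{k+1}a^j=\bigoplus_{j=0}^{k}a^j$ for all $a$. It is *bounded* if it is 0-closed, that is, if $\bar1\oplus a=\bar1$ for all $a$. Bounded semirings are idempotent.

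Throughout, $\mathbb K$ is either commutative and $k$-closed, or bounded and not necessarily commutative.

### 1.1. Thresholds

Write $a\preceq b$ if $b=a\oplus c$ for some $c$. Both operations are monotone for $\preceq$. Larger means better: in the tropical semiring, $\preceq$ is the reverse of the order of real numbers. A *top* is an element $\top$ with $\top\oplus a=\top$ for all $a$.

**Lemma 1** *The relation $\preceq$ is a partial order, and every finitely generated subsemiring of $\mathbb K$ has a top.*

*Proof.* Closedness applied to $\bar1$ gives $(k+1)\cdot x=(k+2)\cdot x$ for all $x$. If $b=a\oplus x$ and $a=b\oplus y$, then $a=a\oplus(k+1)\cdot(x\oplus y)$. Adding $x$ leaves the right side unchanged, so $b=a$.

Let $W$ be the sum of the generators and $W^*=\bigoplus_{j=0}^kW^j$. By induction, $W^*=\bigoplus_{j=0}^lW^j$ for all $l\ge k$. Hence every product $x$ of generators satisfies $x\preceq W^*$, and adding $x$ to $(k+1)\cdot W^*$ does not change it. This element is therefore a top. □

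From now on we assume that $\mathbb K$ has a top, replacing it if necessary by the subsemiring generated by the edge weights. In a bounded semiring, $\top=\bar1$.

**Definition 1** *A* threshold *is an element of the form $x\top$. For a threshold $z$, we write $a\equiv_zb$ if $a\oplus z=b\oplus z$.*

The element $\bar0$ is a threshold, and so is any sum of thresholds. In a bounded semiring every element is a threshold.

**Lemma 2** *Let $y$ and $z$ be thresholds. If $a\equiv_zb$, then $a\oplus c\equiv_zb\oplus c$, $ac\equiv_zbc$ and $a\equiv_{z\oplus y}b$. Moreover, $a\oplus x\equiv_{x\top}a$ for all $a$ and $x$.*

*Proof.* If $z=x\top$, then $z\oplus zc=x(\top\oplus\top c)=z$. Multiplying $a\oplus z=b\oplus z$ on the right by $c$ and adding $z$ thus gives $ac\equiv_zbc$. The last statement follows from $x\oplus x\top=x\top$. The other two are immediate. □

### 1.2. Settling Numbers

**Definition 2** *Let $a=x_1\oplus\dots\oplus x_l$, with partial sums $u_0=\bar0$ and $u_j=u_{j-1}\oplus x_j$. The term $x_j$ is* decisive *if there is a threshold $z$ such that*
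$$u_{j-1}\not\equiv_zu_j\qquad\text{and}\qquad u_{j-1}\equiv_{z\oplus x_j\top}a .$$
*The* settling number *$\lambda(a)$ is the supremum of the number of decisive terms over all ways of writing $a$ as a finite sum. We set $\lambda(\mathbb K)=\sup_a\lambda(a)$.*

In a bounded semiring, the two conditions read
$$u_{j-1}\oplus z\;\ne\;u_j\oplus z\;=\;a\oplus z. \tag{1}$$
Thus a term is decisive when, above some threshold, it is the one that completes the sum.

**Lemma 3** *If $\mathbb K$ is bounded, every finite sum is equal to the sum of at most $\lambda(\mathbb K)$ of its terms.*

*Proof.* Delete terms as long as this leaves the sum unchanged. Each remaining term satisfies (1), with $z$ the sum of the other remaining terms. □

## 2. The Generic Algorithm

Let $G=(Q,E,w)$ have $n$ vertices, $m$ edges and source $s$. Parallel edges are merged using $\oplus$, and $E[q]$ denotes the set of edges leaving $q$. Set $\iota_s=\bar1$ and $\iota_q=\bar0$ for $q\neq s$, and define $F:\mathbb K^Q\to\mathbb K^Q$ by
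$$F(x)_q=\iota_q\oplus\bigoplus_{(p,q)\in E}x_p\,w(p,q).$$

Then $F^j(\bar0)_q$ is the total weight of the paths from $s$ to $q$ with fewer than $j$ edges. The sequence $F^j(\bar0)$ is eventually constant. For commutative $k$-closed semirings, see [9, Section 2] or [5, Theorem 1.1]. For bounded semirings, deleting a cycle can only increase the weight of a path for $\preceq$, so simple paths suffice and the sequence is constant from $j=n$ on. Its limit is the vector $\delta$ of shortest distances. We omit the final instruction of [9], which overwrites the distance of the source with $\bar1$.

The algorithm of [9] maintains tentative distances $d$, residuals $r$ and a queue $S$. Initially $d=r=\iota$ and $S=\{s\}$. While $S\neq\emptyset$, it chooses a vertex $q\in S$ and *extracts* it as follows. It removes $q$ from $S$, stores $x=r[q]$ and sets $r[q]\leftarrow\bar0$. It then relaxes each edge $(q,v)$: if adding $x\,w(q,v)$ changes $d[v]$, this weight is added to both $d[v]$ and $r[v]$, and $v$ is inserted in $S$ if absent.

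We keep one more array $o$, initially $\bar0$, and set $o[q]\leftarrow d[q]$ at the start of each extraction of $q$.

**Lemma 4** *Between extractions, $d=o\oplus r=F(o)$ and $o\preceq d\preceq\delta$. A vertex $q$ is in $S$ if and only if $o[q]\ne d[q]$.*

*Proof.* The equalities hold initially. An extraction of $q$ adds $x$ to $o[q]$. It also replaces each $d[v]$ with $d[v]\oplus x\,w(q,v)$, whether or not the test succeeds. This preserves $d=F(o)$, and $d=o\oplus r$ is preserved because $d$ and $r$ are updated together. By induction $o\preceq\delta$, so $d\preceq F(\delta)=\delta$. Finally, $q\in S$ exactly when $d[q]$ has increased strictly from the value $o[q]$, and $\preceq$ is antisymmetric. □

For a threshold $z$, define the sets of *active* and *unsettled* vertices by
$$A(z)=\{q:o[q]\not\equiv_zd[q]\},\qquad U(z)=\{q:o[q]\not\equiv_z\delta(q)\}.$$
The algorithm can test membership in $A(z)$, while $U(z)$ appears only in the analysis. We have $A(\bar0)=S$, and both sets shrink when a threshold is added to $z$.

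**Lemma 5** *$A(z)\subseteq U(z)$, and $U(z)$ never gains a vertex during a run. If $A(z)=\emptyset$, then $U(z)=\emptyset$.*

*Proof.* We have $o[q]\oplus z\preceq d[q]\oplus z\preceq\delta(q)\oplus z$, and $o[q]$ only increases. The first two claims follow by antisymmetry.

If $A(z)=\emptyset$, then $o\equiv_zF(o)$ componentwise. Lemma 2 gives $o\equiv_zF^j(o)$ for all $j$. Since $F^j(\bar0)\preceq F^j(o)\preceq\delta$, we have $F^j(o)=\delta$ for large $j$. □

Taking $z=\bar0$ shows that $d=\delta$ when the queue is empty.

**Definition 3** *An extraction of $q$ is* decisive *if, just before it, some threshold $z$ satisfies $q\in A(z)$ and $q\notin U(z\oplus r[q]\top)$.*

**Lemma 6** *Under any queue discipline, at most $\lambda(\delta(q))$ extractions of $q$ are decisive. If $\mathbb K$ is bounded, an extraction that removes $q$ from some set $U(z)$ is decisive.*

*Proof.* Let $x_1,\dots,x_l$ be the residuals of $q$ at its first $l$ extractions. Their partial sums are the successive values of $o[q]$, so $\delta(q)=x_1\oplus\dots\oplus x_l\oplus y$ for some $y$. The $j$th extraction is decisive exactly when $x_j$ is a decisive term of this sum. The second claim is then (1). □

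## 3. Generic Queue Discipline

### 3.1. Algorithm and Proofs

Figure 1 gives the selection rule. The *generic discipline* always extracts the vertex returned by Select$(S,\bar0)$.

```
Select(X, z)
1  for each p ∈ X, in any order
2      do if o[p] ⊕ z ≠ d[p] ⊕ z
3            then q ← p;  z ← z ⊕ (r[p] ⊗ ⊤)
4  return q
```
*Figure 1: Selection of the next vertex to extract*

In the tropical semiring, this is the usual scan for a vertex of least distance. In general, we call the vertices $p_1,\dots,p_L$ that pass the test of Line 2 the *pivots*. We write $y_0=z$ and $y_j=y_{j-1}\oplus r[p_j]\top$ for the successive thresholds.

**Lemma 7** *Suppose that $X=A(z)\ne\emptyset$. Then $L\ge1$, $p_j\in A(y_{j-1})$ for all $j$, and*
$$X=A(y_0)\supseteq A(y_1)\supseteq\dots\supseteq A(y_L)=\emptyset .$$
*The extraction of the returned vertex $p_L$ is decisive.*

*Proof.* The first vertex scanned is a pivot, and Line 2 tests activity for the current threshold. Once a vertex has been scanned, it is inactive for that threshold: either it failed the test, or it is made inactive by Line 3 and Lemma 2. It stays inactive as the threshold grows. Hence $A(y_L)=\emptyset$, and $U(y_L)=\emptyset$ by Lemma 5. The threshold $y_{L-1}$ now satisfies Definition 3 for $p_L$. □

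**Theorem 1** *Let $\mathbb K$ be commutative and $k$-closed, or bounded, with top $\top$. Under the generic discipline, every vertex satisfies*
$$N(q)\le\lambda(\delta(q)).$$
*If these numbers are finite, the algorithm computes $\delta$ with $O\big(n\sum_q\lambda(\delta(q))\big)$ semiring operations and equality tests. In particular, it uses $O(\lambda(\mathbb K)\,n^2)$ of them.*

*Proof.* Every extraction is decisive by Lemma 7, so Lemma 6 bounds $N(q)$. Each selection costs $O(n)$ operations, and each extraction relaxes at most $n$ edges. □

### 3.2. Complexity

We count each semiring operation and equality test as one unit. For weights such as polyhedra, their actual cost must be multiplied in. If $\top$ is not given, Lemma 1 computes it with $O(m+k)$ operations.

For fixed $\lambda(\mathbb K)$, Theorem 1 is linear in the size of a dense graph. On a sparse graph the scans dominate, and an ordinary heap cannot replace them because there is no key on which to order the vertices.

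## 4. Generic Queue Discipline for Sparse Graphs

In this section $\mathbb K$ is bounded, $\lambda=\lambda(\mathbb K)$ is finite, and $2\le n\le m\le n^2$. Logarithms are in base 2.

We keep a stack of thresholds, in the manner of the pivots of a quickheap [10], and work among the vertices that are active for the last one. This is wasteful when many thresholds each leave only a few unsettled vertices. We show that Bellman-Ford passes are efficient in exactly that situation. The use of a few such passes to finish small parts of the problem also appears, for real weights, in Duan et al. [4].

### 4.1. Algorithm

Let $\beta=\lceil\sqrt m/\log n\rceil$. The stack holds thresholds $z_0=\bar0,z_1,\dots,z_h$, and initially $h=0$. The sets $A(z_i)$ are stored as linked lists. Whenever $o[q]$ or $d[q]$ changes, $q$ is tested against each threshold on the stack.

A *reset* removes every threshold except $z_0$. A *pass* extracts, once each, the vertices that are in $S$ when it begins. The discipline is given in Figure 2. We call an execution of Lines 2–8 a *step*, and $|X|$ its *size*.

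```
Sparse-Discipline
 1  while S ≠ ∅
 2    do pop the stack until its last threshold z has A(z) ≠ ∅
 3       X ← A(z)
 4       run Select(X, z), scanning X in uniformly random order
 5       i ← least index with |A(y_i)| ≤ |X|/2
 6       if |X| > 3β and i < L
 7          then push y_i
 8          else extract p_L
 9       if the steps since the last pass have total size ≥ 24m
10          then reset, and perform a pass
11       else if Line 8 has relaxed ≥ β edges since the last reset
12          then reset
```
*Figure 2: A randomized queue discipline for bounded semirings*

By Lemma 7, the extractions of Line 8 are decisive. There are therefore at most $\lambda n$ of them, and together they relax at most $\lambda m$ edges.

A pass turns $o$ into a vector that is at least $F(o)$, so there are at most $n$ passes before the queue is empty.

**Lemma 8** *The stack height satisfies $h\le\lceil\log n\rceil$. At any time, the steps that pushed $z_1,\dots,z_h$ have total size at most $6n$.*

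*Proof.* When a step begins, fewer than $\beta$ edges have been relaxed since any $z_j$ with $j\ge1$ was pushed. Each relaxation adds at most one vertex to $A(z_j)$. By induction on $j$, it follows that $|A(z_j)|\le n/2^j+2\beta$ at each step.

A push on top of $z_j$ requires $|A(z_j)|>3\beta$, and hence $n/2^j>\beta\ge1$. So $j<\log n$, and the step has size at most $3n/2^j$. □

In particular, at most $\lceil\log n\rceil$ pushes occur without an intervening extraction. The total number of steps is thus bounded by a function of $n$ and $\lambda$.

### 4.2. Complexity

**Definition 4** *For an integer $t\ge1$, a vertex $p$ is* $t$-near *if some $z$ satisfies $p\in A(z)$ and $|U(z\oplus r[p])|<t$. A step is* rich *if, when it begins, at least $\beta t$ vertices are $t$-near for some $t\geq 1$. Otherwise it is* poor.

**Lemma 9** *A vertex that is $t$-near undergoes a decisive extraction before the next $t$ passes have ended, or before the run ends if that is earlier.*

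*Proof.* Let $p$ be $t$-near with threshold $z$, and put $y=z\oplus r[p]$ and $U=U(y)$. Let $o$ be the current vector and $o'$ its value at the stated time. Since $o\preceq F(o)$, we have $F^j(o)\preceq F^t(o)\preceq o'$ for all $j\le t$.

Consider a simple path $\pi$ from $s$ to $p$. If all its vertices are in $U$, it has fewer than $t$ edges, so $w(\pi)\preceq F^t(\bar0)_p\preceq o'[p]$. Otherwise, let $v$ be its last vertex outside $U$. The part $\pi'$ of the path after $v$ has $j<t$ edges, and
$$w(\pi)\preceq\delta(v)\,w(\pi')\preceq o[v]\,w(\pi')\oplus y\preceq F^j(o)_p\oplus y\preceq o'[p]\oplus y .$$

Summing over $\pi$ gives $\delta(p)\preceq o'[p]\oplus y$. The right side equals $o'[p]\oplus z$, because $r[p]\preceq F(o)_p\preceq o'[p]$. Thus $p$, which was in $A(z)\subseteq U(z)$, has left $U(z)$, and Lemma 6 applies. □

**Lemma 10** *The rich steps have total size at most $25\lambda nm/\beta$.*

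*Proof.* Cut the run into *phases*, each ending with a pass or with the end of the run. The steps of one phase have total size at most $24m+n\le25m$.

Take the first phase that contains a rich step, and let $t$ be the parameter of that step. By Lemma 9, this phase and the next $t-1$ contain at least $\beta t$ decisive extractions. Discard these phases and repeat the argument on the later ones. There are at most $\lambda n$ decisive extractions in all, so at most $\lambda n/\beta$ phases contain a rich step. □

Define the *yield* of a step to be $|U(y_i)|$ if it pushes $y_i$, and 1 if it extracts a vertex. The yield is always at least 1, since $p_{i+1}\in A(y_i)$ when $i<L$. Put
$$\ell=\lceil\lambda\log(n+1)\rceil+2,\qquad\kappa=16\beta\ell .$$
The first half of the next proof is a sampling argument of the kind used by Clarkson [2].

**Lemma 11** *Conditionally on the past, a poor step of size $\sigma$ has yield at least $\sigma/\kappa$ with probability at least $1/2$.*

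*Proof.* Let $t=\lfloor\sigma/(8\beta\ell)\rfloor$. If $t=0$, a yield of 1 suffices, so assume $t\ge1$.

When the threshold is $y_{j-1}$, all vertices scanned so far are inactive and the others are in random order. Given the earlier pivots, $p_j$ is therefore uniform on $A(y_{j-1})$.

We first bound the probability that $i>\ell$. Each $y_j$ belongs to the set $Y$ of elements $z\oplus\bigoplus_{p\in P}r[p]$ with $P\subseteq X$. By Lemma 3, $|Y|\le(n+1)^\lambda$. Fix $y\in Y$ with $|A(y)|>\sigma/2$. The event $y_\ell=y$ requires $y_{j-1}\preceq y$ and $p_j\notin A(y)$ for all $j\le\ell$. When $y_{j-1}\preceq y$, we have $A(y)\subseteq A(y_{j-1})\subseteq X$, so $p_j$ misses $A(y)$ with probability below $1/2$. Summing over $y$,
$$\Pr[i>\ell]\le(n+1)^\lambda\,2^{-\ell}\le1/4 .$$

Next, since the step is poor, fewer than $\beta t\le\sigma/(8\ell)$ vertices are $t$-near. For $j\le i$, the pivot $p_j$ is drawn from more than $\sigma/2$ vertices. Hence the probability that some $p_j$ with $j\le\min(i,\ell)$ is $t$-near is at most $\ell\cdot\frac1{4\ell}=1/4$.

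Outside these two events, $p_i\in A(y_{i-1})$ is not $t$-near, so $|U(y_i)|\ge t\ge\sigma/\kappa$. This forces $i<L$, because $U(y_L)=\emptyset$. Since $\sigma>3\beta$, the step pushes $y_i$. □

**Theorem 2** *Let $\mathbb K$ be a bounded semiring with $\lambda=\lambda(\mathbb K)<\infty$, and let $2\le n\le m$. With the discipline of Figure 2, the generic algorithm always computes $\delta$. Its expected number of semiring operations, equality tests and bookkeeping steps is*
$$O(\lambda^2\,n\sqrt m\,\log^2n).$$

*Proof.* The run terminates, so it is correct by Lemma 5. Let $Z$ be the total size of all steps. Let $Z'$ be the total size of the steps whose yield is at least $1/\kappa$ times their size. Lemmas 10 and 11 give
$$\mathbb E[Z]\le25\lambda nm/\beta+2\,\mathbb E[Z'].$$
We bound $Z'$ by dividing the steps into three kinds.

- The steps that extract a vertex have total yield at most $\lambda n$.
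- Suppose that a pushed threshold $y$ is popped at Line 2 or stays on the stack until the end. Then $U(y)$ becomes empty while $y$ is on the stack, by Lemma 5. By Lemma 6, each vertex counted in its yield has a decisive extraction during that period. One extraction is counted for at most $\lceil\log n\rceil$ thresholds, so these steps have total yield at most $\lambda n\lceil\log n\rceil$.
- The other pushed thresholds are removed by resets. There are at most $\lambda m/\beta+Z/(24m)$ resets, and by Lemma 8 each accounts for steps of total size at most $6n$.

Using $n\le m$, we obtain
$$Z'\le\kappa\lambda n(1+\lceil\log n\rceil)+6\lambda nm/\beta+Z/4 .$$
Since $\mathbb E[Z]$ is finite, the two inequalities give
$$\mathbb E[Z]=O(\lambda nm/\beta+\lambda^2n\beta\log^2n)=O(\lambda^2n\sqrt m\log n).$$

The sets $A(y_j)$ are nested subsets of $X$, so Line 5 can use binary search. Lines 3–7 therefore cost $O(|X|\log n)$. Discarding a list costs no more than building it. The extractions of Line 8, including the list updates, cost $O(\lambda m\log n)$ in all. The passes cost $O(m)$ each, and hence $O(Z)$ in all. The total is $O((Z+\lambda m)\log n)$, and $m\le n\sqrt m$. □

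## 5. Settling Numbers of Specific Semirings

### 5.1. Selective Semirings and Products

A semiring is *selective* if $a\oplus b\in\{a,b\}$ for all $a$ and $b$. The tropical, bottleneck and Boolean semirings are bounded and selective.

**Proposition 1** *The number $\lambda(\mathbb K)$ is at most the greatest length of a strictly increasing chain in $\mathbb K$. If $\mathbb K$ is bounded and selective, then $\lambda(\mathbb K)=1$. For products, $\lambda(\mathbb K_1\times\mathbb K_2)\le\lambda(\mathbb K_1)+\lambda(\mathbb K_2)$.*

*Proof.* A decisive term strictly increases the partial sum, which gives the first claim. In the selective case, (1) implies $a\oplus z\ne z$, and hence $u_j=a\ne u_{j-1}$. This holds for at most one $j$, and it does hold for the one-term sum $\bar1$. In a product, a decisive term is decisive in at least one coordinate. □

The last bound also holds for any subsemiring of the product that contains its top. The discipline needs no access to the coordinates.

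### 5.2. The $k$-Tropical Semiring

The elements of $\mathcal T_k$ are the nondecreasing $k$-tuples over $\mathbb R_+\cup\{\infty\}$. The sum of two tuples lists their $k$ smallest entries, with repetitions. Their product lists the $k$ smallest pairwise sums. This semiring is commutative and $(k-1)$-closed [9, Proposition 2], and it is not idempotent for $k\ge2$.

**Proposition 2** $\lambda(\mathcal T_k)\le k$.

*Proof.* The top is $(0,\dots,0)$, and the thresholds are the constant tuples. Two tuples are equivalent for $(t,\dots,t)$ when they have the same entries below $t$. Each entry of $u_j$ decreases with $j$ toward the corresponding entry of $a$. The length of the longest common prefix of $u_j$ and $a$ therefore never decreases, and we show that a decisive term increases it.

Let $x_j$ be decisive with threshold $(t,\dots,t)$, and let $\xi$ be its least entry. The first condition of Definition 2 shows that $\xi<t$, and that the number $c$ of entries of $u_{j-1}$ that are at most $\xi$ satisfies $c<k$. The second shows that $u_{j-1}$ and $a$, and hence also $u_j$, have the same entries below $\xi$.

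Both $u_j$ and $a$ have at least $c+1$ entries that are at most $\xi$. They therefore agree in their first $c+1$ entries, whereas entry $c+1$ of $u_{j-1}$ exceeds $\xi$. □

The generic discipline thus gives $N(q)\le k$. This is the bound announced in [9] for a discipline designed specifically for $\mathcal T_k$.

### 5.3. Pareto Sets, Polyhedra and Ideals

We consider three families of bounded semirings, each ordered by inclusion. In the first two, $B$ ranges over the finite subsets of $\mathbb R_+^D$ and $\otimes$ is the Minkowski sum.

- *Pareto sets* are the sets $B+\mathbb R_+^D$, with union as $\oplus$. They arise in multicriteria problems.
- *Polyhedra* are the sets $\operatorname{conv}(B)+\mathbb R_+^D$, with the convex hull of the union as $\oplus$. They arise in parametric problems.
- *Ideals* of a commutative Noetherian local ring $(R,\mathfrak m)$ form a semiring under their usual sum and product.

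**Proposition 3** *In these semirings, $\lambda(a)$ is at most, respectively, the number of minimal points of $a$, the number of vertices of $a$, and the least number of generators of $a$.*

*Proof.* By (1), a decisive term gives $a\subseteq u_j\oplus z$ and $a\not\subseteq u_{j-1}\oplus z$.

For Pareto sets, some minimal point of $a$ lies outside $u_{j-1}\cup z$, and so it belongs to $u_j\setminus u_{j-1}$.

For polyhedra, some nonnegative linear form has a smaller minimum on $a$ than on both $u_{j-1}$ and $z$. After a small perturbation, its minimum on $a$ is attained only at one vertex. Since $a\subseteq u_j\oplus z$ and $u_j\subseteq a$, this vertex belongs to $u_j\setminus u_{j-1}$.

For ideals, $u_j\subseteq u_{j-1}+\mathfrak ma$ would give $a\subseteq u_{j-1}+z+\mathfrak ma$. Nakayama's lemma would then give $a\subseteq u_{j-1}+z$, a contradiction. So the image of the partial sum in the vector space $a/\mathfrak ma$ gains dimension. The dimension of that space is the least number of generators of $a$. □

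In these semirings, Theorem 1 bounds $N(q)$ by the size of the final answer at $q$, however large the intermediate values are.

As an example, take the power series ring $R=\mathbb Q[[t^2,t^3]]$. It is free of rank 2 over the principal ideal domain $\mathbb Q[[t^2]]$, so every ideal has two generators and $\lambda\le2$. The powers of $\mathfrak m$ form an infinite chain. The ideals $(t^2+\alpha t^3)$, for $\alpha\in\mathbb Q$, all differ from $\mathfrak m$, and any two of them sum to $\mathfrak m$. In a product of selective semirings, each would have to fall short of $\mathfrak m$ in a coordinate of its own. This semiring therefore embeds in no finite product of that kind.

## 6. Best and Worst Queue Disciplines

### 6.1. A Lower Bound

Theorem 1 gives at most $\lambda(\mathbb K)\,n$ extractions. As a function of $\lambda(\mathbb K)$, this cannot be improved, even by a discipline that knows the graph and its distances in advance.

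**Proposition 4** *Let $\mathbb K$ be the product of $b\ge2$ Boolean semirings, so that $\lambda(\mathbb K)\le b$. There are arbitrarily large graphs over $\mathbb K$ on which every discipline makes at least $(b-o(1))n$ extractions.*

*Proof.* Let $Q=\{s\}\cup\{1,\dots,t\}^b$. Let $L_i$ be the list consisting of $s$ followed by the tuples in lexicographic order, with the order of coordinate $i$ reversed. Component $i$ of $w(p,q)$ is 1 exactly when $q$ immediately follows $p$ in $L_i$.

Let $I_i$ be the set of the $t^b$ extractions that set component $i$ of $o[q]$ to 1 for some tuple $q$. They occur in the order $L_i$. For $i\ne j$, the vertices extracted in $I_i\cap I_j$ thus appear in the same order in $L_i$ and in $L_j$. No two of them can agree outside coordinates $i$ and $j$, so $|I_i\cap I_j|\le t^{b-2}$. The union of the sets $I_i$ has at least $bt^b-\binom b2t^{b-2}$ elements, and $n=t^b+1$. □

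### 6.2. Arbitrary Disciplines

Over a bounded semiring, the analysis of [9] bounds $N(q)$ by the number of simple paths to $q$, which can be factorial in $n$. Exponential examples are classical for the tropical semiring [7, 13]. We show that no bounded semiring is worse than the tropical one. The proof uses the triangular criterion for linear independence of polynomials [1].

**Theorem 3** *Over a bounded semiring, every queue discipline makes at most $2^{n-1}$ extractions. For each $n$, this bound is attained over the tropical semiring.*

*Proof.* Let $q_1=s,q_2,\dots$ be the extracted vertices. The $j$th extraction replaces $o[q_j]$ with $F(o)_{q_j}$. By induction, after $j$ extractions $o[q]$ is the total weight of the paths from $s$ to $q$ whose vertex sequences are subsequences of $q_1\cdots q_j$. Since the semiring is bounded, we may keep only the simple paths in this sum.

The $j$th extraction changes $o[q_j]$. Hence some simple path $s=v_0,v_1,\dots,v_l$ is a subsequence of $q_1\cdots q_j$ but not of $q_1\cdots q_{j-1}$. Let $1=j_0<j_1<\dots<j_l=j$ be the positions of its leftmost occurrence. Let $c_j(v)$ count the occurrences of $v$ in $q_1\cdots q_j$, and define the real polynomial
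$$P_j=\prod_{i=1}^l\big(X_{v_i}-c_{j_{i-1}}(v_i)\big).$$

No factor vanishes at the point $c_j$. If $1\le j'<j$, then $j_{i-1}\le j'<j_i$ for some $i$, and the $i$th factor vanishes at $c_{j'}$. The polynomials $P_j$ are therefore linearly independent. They are multilinear in the $n-1$ variables $X_v$ with $v\ne s$, so there are at most $2^{n-1}$ of them.

For the second claim, take vertices $0,\dots,n-1$ with source 0. For $i<j$, add an edge $(i,j)$ of weight $\sum_{i<l<j}2^{-l}$. Always extract the largest vertex in the queue. As long as all relaxations succeed, the run is a depth-first traversal of the $2^{n-1}$ paths from 0. It visits them in increasing order of $\gamma(\pi)=\sum_{l\in\pi,\,l>0}2^{-l}$. Extending $\pi$ to a vertex $j$ gives weight $\sum_{0<l<j}2^{-l}-\gamma(\pi)$, which is smaller than every weight offered to $j$ before. So all relaxations succeed. □

## 7. Conclusion

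The queue discipline of the generic shortest-distance algorithm can be made independent of the semiring. For commutative $k$-closed semirings and for bounded semirings, one rule limits the number of extractions of a vertex to the settling number of its distance. For bounded semirings of fixed settling number, a randomized form of the rule is polynomially faster than Bellman-Ford on graphs of every density.

Our results do not cover semirings that are only $k$-closed for a given graph, such as real weights with negative edges. We also leave open whether the factor $n\sqrt m$ in Theorem 2 can be lowered to nearly $m$, as a heap achieves when the weights are totally ordered.
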